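# The Sharp Detection Threshold of MIMO Radar with Compressive Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weakest targets that can be located exactly by the multitone chirp MIMO radar of Sugavanam, Baskar and Ertin. For $K$ random targets on a grid of $G$ range-angle cells and noise variance $\sigma^2$, the critical amplitude is $\sigma(\sqrt{\log G}+\sqrt{\log K})$. Above it, one LASSO followed by a linear correction and a threshold finds every target without false alarms. Below it, every detector fails. The threshold equals that of an uncompressed orthogonal system. It is attained with polylogarithmically many tones and for $K$ up to order $N_RM/\log(R\log G)$, where $N_RM$ is the number of samples and $R\ge\log\log G$ is the compression ratio. A slightly weaker bound on $K$ covers smaller $R$. The earlier guarantee used a constant fraction of all tones and allowed order $N_RM/\log^2G$ targets of amplitude $8\sigma\sqrt{2\log G}$.

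## I. Introduction

A coherent MIMO radar resolves reflectors in range through its bandwidth and in angle through its virtual aperture. With $N$ range bins, $N_T$ transmitters and $N_R$ receivers, it distinguishes $G=NN_TN_R$ cells. Compressive illumination [1], [2] lowers the sampling rate needed for this resolution. Each transmitter emits a few frequency-shifted copies of a narrowband chirp. Each receiver dechirps the echo and keeps $M\le N$ uniform samples. Sugavanam, Baskar and Ertin [1, Theorem 1] state that the LASSO then recovers the support of a random sparse scene under the conditions in Table I.

That theorem, like its counterparts for noise waveforms by Strohmer and Friedlander [3] and Dorsch and Rauhut [4], rests on the analysis of Candès and Plan [5]. This analysis requires the LASSO to select no empty cell. Even for Gaussian matrices, that requirement costs order $\log G$ samples per target [6]. Chen et al. [7] recently reached linear sparsity for randomly subsampled unitary matrices, for recovery without noise. The sharp amplitude for support recovery is known for orthogonal designs [8]. For Gaussian matrices, Ndaoud and Tsybakov [9] obtain optimal variable selection by splitting the independent rows into two samples.

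The matrix of compressive illumination has dependent rows and few random parameters. We analyze it by letting the LASSO select empty cells. We prove that the selected columns stay well conditioned, although they depend on the data and no restricted isometry property is assumed. The interference left in each cell is then small compared with the noise.

| System | Tones | Order of $K$ | Minimum amplitude |
|---|---|---|---|
| Noise waveforms [3] | – | $N_RM/\log G$ | $C\sigma\sqrt{\log G}$ |
| Multitone chirps [1] | order $N$ | $N_RM/\log^2G$ | $8\sigma\sqrt{2\log G}$ |
| Multitone chirps, this work ($R\ge\log\log G$) | $\log^{15}G$ | $\varepsilon^2N_RM/\log(R\log G)$ | $(1+\varepsilon)\sigma(\sqrt{\log G}+\sqrt{\log K})$ |

*Table I. Support recovery guarantees, with $R=G/(N_RM)$.*

Section II describes the model, Section III states the guarantees, and Section IV proves them.

## II. System model

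### A. System setup

Write $e(t)=\exp(2\pi it)$ and
$$L=N_cN_T,\qquad R=NN_T/M,\qquad \ell=\log G,$$
where $N_c$ is the number of tones per transmitter and $L,M\le N$. The tone frequencies $i_1,\dots,i_L$ are drawn uniformly without replacement from $\{0,\dots,N-1\}$. Tone $l$ goes to transmitter $\xi_l=l\bmod N_T$ and carries an independent uniform phase factor $\alpha_l$. This is the design of [1], where the draw is approximated by Bernoulli selectors and the assignment rule is left unspecified.

As in [1], [2], the ratio $p$ of pulse length to range swath is an integer coprime to $M$. The response of range bin $m$ and angle bin $v$, at receiver $k$ and sample $n$, is
$$A_{(k,n),(m,v)}=\frac{e(kv/N_R)}{\sqrt{N_RML}}\sum_{l=1}^L\alpha_l\,e\Big(\frac{\xi_lv}{N_TN_R}+\frac{p\,i_ln}{M}-\frac{m(i_l+n)}{N}\Big).\tag{1}$$
The indices $k,n,m,v$ start at zero. We observe $y=Ax+w$ with $w\sim\mathcal{CN}(0,\sigma^2I)$ and $\sigma>0$.

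### B. Target model

We keep the model of [1], [3]. The support $S$ of $x$ is a uniformly random set of $K\ge1$ cells. The magnitudes $|x_j|$ are arbitrary, and the phase factors $\omega_j=x_j/|x_j|$ are independent and uniform given the magnitudes. Waveform, scene and noise are independent.

### C. Problem statement

The task is to find $S$ exactly. The receiver first applies a linear filter $W$, with $\|W\|\le1$, that depends only on the waveform and is defined in (8). With $B=WA$, it computes
$$\hat x\in\arg\min_z\ \tfrac12\|Wy-Bz\|_2^2+\lambda\|z\|_1,\qquad \tilde x=\hat x+B^*(Wy-B\hat x),\tag{2}$$
and reports
$$\hat S=\{j:|\tilde x_j|>(1+\varepsilon/2)\sigma\sqrt{\log G}\}.\tag{3}$$
Corrections of this kind are familiar from message-passing radar detectors [10] and from the debiased LASSO [11].

## III. Recovery guarantees

Throughout, $c$ and $C$ are positive absolute constants, $\varepsilon\in(0,1)$ is fixed, and $G$ is sufficiently large in terms of $\varepsilon$.

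**Theorem 1.** *Let $M,L\ge\log^{15}G$ and $\lambda=15\sigma\sqrt{\log(R\log G)}$. Suppose that*
$$K\le\frac{c\,\varepsilon^2N_RM}{(1+R^{-1}\log\log G)\log(R\log G)}\tag{4}$$
*and*
$$\min_{j\in S}|x_j|\ge(1+\varepsilon)\,\sigma\big(\sqrt{\log G}+\sqrt{\log K}\big).\tag{5}$$
*Then, with probability at least $1-2G^{-\varepsilon^2/20}$, the minimizer in (2) is unique and $\hat S=S$.*

**Theorem 2.** *Let $M,L\ge\log^{15}G$, and let all targets have the same known magnitude $a$.*

*(a) If $K\le G/2$ and $a\le(1-\varepsilon)\sigma(\sqrt{\log G}+\sqrt{\log K})$, every detector finds $S$ with probability at most $G^{-c\varepsilon^2}$.*

*(b) If $K\le N_RM$, $a\le4\sigma\sqrt{\log G}$, and some detector finds $S$ with probability at least $1/2$, then $K\log R\le CN_RM\log\log G$.*

Theorem 1 follows from a result on deterministic matrices. Let $|Z|_r$ be the largest $r$-norm of a column of $Z$, so that $|Z|_\infty$ is the largest modulus of an entry.

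**Theorem 3.** *Let $A$ be any matrix with $G$ columns, let $\|W\|\le1$, and put $B=WA$ and $H=B^*B-I$. Suppose that $|H|_\infty\le\ell^{-6}$ and $\|B\|^2\le\Gamma$, where $1\le\Gamma\le G$. Put $\beta=\log(\Gamma\ell)$, and let*
$$K\le c\,\varepsilon^2G/(\Gamma\beta),\qquad 10\sigma\sqrt\beta\le\lambda\le15\sigma\sqrt\beta.$$
*Under (5), with probability at least $1-G^{-\varepsilon^2/20}$, the minimizer in (2) is unique and $\hat S=S$.*

### A. Discussion

*Theoretical considerations.* Theorems 1 and 2(a) identify the critical amplitude, including its constant, throughout the range (4). This amplitude is at most $2\sigma\sqrt{\log G}$, about 15 dB below the requirement in [1]. For fixed $\varepsilon$, the range (4) exceeds that of [1] by at least order $\log G$. It exceeds the order $N_RM/\log G$ of [3], [5], [6] by an unbounded factor whenever $R=G^{o(1)}$. For $R\ge\log G$, it has the order $N_RM/\log R$ familiar from noiseless $\ell_1$ recovery with Gaussian matrices. In that regime it is within a factor $\log\log G$ of the limit in Theorem 2(b).

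Some limitations remain. We assume $M\ge\log^{15}G$, whereas [1] assumes order $\log^3G$ samples. The exponent 15 is not optimized, and the theorems are asymptotic. For bounded $R$, (4) falls short of linear sparsity by $(\log\log G)^2$.

*Hardware considerations.* The transmitter and the uniformly sampled stretch processor are those of [1]. The waveform is specified by polylogarithmically many frequencies and phases. All additional processing is digital, and $W=I$ with high probability when $R\ge\log G$.

## IV. Proofs

Unmarked norms are Euclidean or spectral. "With high probability" means with failure probability at most $G^{-20}$. A uniform phase factor is a 3-Lipschitz function of a standard normal variable, so Gaussian concentration applies to Lipschitz functions of such factors. Lemmas 4 and 5 are in the Appendix.

We first estimate the coherence and the norm of the sensing matrix.

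**Lemma 1.** *Let $M,L\ge\ell^{15}$. With probability at least $1-G^{-10}$,*
$$|A^*A-I|_\infty\le\ell^{-6},\qquad|B^*B-I|_\infty\le\ell^{-6},\qquad\|B\|^2\le C(R+\log\ell).$$

*Proof.* A unitary DFT across the receivers splits $A$ into $N_R$ diagonal blocks, one for each residue $b$ of $v$ modulo $N_R$. In block $b$, absorb $e(\xi_lb/(N_TN_R))$ into $\alpha_l$ and multiply row $n$ by $\zeta(n)=e(pn^2/(2M))$. The columns become
$$a_{m,v}(n)=\frac{\zeta(n)}{\sqrt{ML}}\sum_l\alpha_l\,e\Big(\frac{\xi_lv}{N_T}+\frac{p\,i_ln}M-\frac{m(i_l+n)}N\Big),\qquad 0\le v<N_T.\tag{6}$$
We define $W$ blockwise in these coordinates. By a union bound it suffices to treat one block, which we again call $A$.

*Frequencies.* Let $I_{t,s}=\{l:\xi_l=t,\ sM\le i_l<(s+1)M\}$. Let $\nu$ be the largest number of frequencies in one residue class modulo $M$. The hypergeometric Chernoff bound gives, with high probability,
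$$\nu\le C(L/M+\ell)\le CL\ell^{-14},\qquad\max_{t,s}|I_{t,s}|\le C(L/R+\ell).$$
For $m\not\equiv0\pmod N$, the sum $\sum_le(\xi_lv/N_T+mi_l/N)$ has mean zero. Its Doob martingale has increments at most 4, since changing one draw alters at most two terms under the transposition coupling. By Azuma's inequality, all these sums are at most $C\sqrt{L\ell}$ in modulus with high probability. Fix frequencies with these properties.

*Coherence.* Write column $j$ of (6) as $V_j\alpha$. Up to diagonal unitary factors, $V_j$ has entries $e(p\,i_ln/M)/\sqrt{ML}$. Since $\gcd(p,M)=1$, we have $\|V_j\|^2=\nu/L$ and $\|V_j\|_F=1$. The trace of $V_j^*V_{j'}$ is 1 if $j=j'$, and 0 if only the angles differ. If the ranges differ, its modulus is at most $C\sqrt{\ell/L}$. Lemma 4(d) now gives $|A^*A-I|_\infty\le C\ell^{-13/2}$ with high probability.

*Norm.* Put $\alpha_l'=\alpha_l\overline{\zeta(i_l)}$. For a vector $z$, let $X_t(k)=\zeta(k)\sum_{m,v}z_{m,v}e(tv/N_T-mk/N)$. Then
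$$(Az)_n=\frac1{\sqrt{ML}}\sum_l\alpha'_lX_{\xi_l}(i_l+n),\qquad\sum_t\sum_{0\le k<2N}|X_t(k)|^2=2NN_T\|z\|^2.$$
Each value $X_t(k)$ is used by at most two groups $I_{t,s}$. For $y\in\mathbb C^M$, let $\hat y(f)=\sum_ny_ne(-nf)$. Cauchy–Schwarz applied to $y^*Az$, followed by Parseval's identity, gives
$$\|A^*y\|^2\le4\int_0^1\psi^2|\hat y|^2\,df,\qquad\psi(f)^2=\frac RL\sum_{t,s}\Big|\sum_{l\in I_{t,s}}\alpha_l'e(i_lf)\Big|^2.\tag{7}$$
Let $\kappa^2=C_1(R+\log\ell)$, with $C_1$ a large absolute constant. Define $E\succeq0$ and $W$ by
$$y^*Ey=\kappa^{-2}\int_0^1(\psi-\kappa)_+^2|\hat y|^2\,df,\qquad W=(I+E)^{-1/2}.\tag{8}$$
By (7), $AA^*\preceq8\kappa^2(I+E)$, so $\|B\|^2\le8\kappa^2$.

*Effect of the filter.* Since $0\preceq I-W^2\preceq E$, it remains to show that $a_j^*Ea_j\le C\ell^{-8}$ for all $j$. We have $\mathbb E\psi(f)^2=R$. The squared Lipschitz constant of $\psi(f)$ in $\alpha$ is at most $C(1+R\ell/L)$. For large $C_1$, concentration therefore gives $\mathbb E(\psi(f)-\kappa)_+^2\le\kappa^2\ell^{-10}$. The frequencies are distinct, so $\|(\psi-\kappa)_+\|_{L^2[0,1]}$ is $\sqrt{R/L}$-Lipschitz in $\alpha$. With high probability it is thus at most $2\kappa\ell^{-5}$.

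Expanding the square gives, for every $f$,
$$\Big|\sum_{n<M}\zeta(n)e(nf)\Big|^2\le M+2\sum_{d=1}^{M-1}\frac1{|\sin(\pi pd/M)|}\le CM\ell.$$
Hoeffding's inequality applied to (6) then yields $|\hat a_j|^2\le C\ell^2$ on a grid of $CM$ points, with high probability. Bernstein's inequality for trigonometric polynomials extends this to all $f$. Hence $a_j^*Ea_j\le C\ell^{-8}$.

If $R\ge\ell$, the same grid argument gives $\sup\psi\le\kappa$, and so $W=I$, with high probability. ∎

The next two lemmas are used for Theorem 3, whose hypotheses we now assume. Put $\rho=2K/G$, so that $\rho\Gamma\le2c\varepsilon^2/\beta\le2c/\log\ell$. Bourgain and Tzafriri [12] (see also [13]) bound random submatrices without a logarithmic loss, at a polynomial cost in $\Gamma$. We avoid that cost by repeated squaring.

**Lemma 2.** *With probability at least $1-G^{-10}$, $S$ lies in a set whose coordinate projector $\Delta$ satisfies*
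$$\|\Delta H\Delta\|\le1/8,\qquad|H(\Delta-\rho I)H|_\infty\le\ell^{-16/3}.\tag{9}$$

*Proof.* A Bernoulli set of density $\rho$ has at least $K$ elements with probability at least $1/2$. It therefore suffices to prove (9) with high probability for a Bernoulli projector. Let $q_1=\ell\log\ell$. We have $|H|_2\le3\sqrt\Gamma$ and $|H|_4^2\le|H|_2|H|_\infty$. The second bound in (9) thus follows from Lemma 5, with $q=q_1$ and $t\le C\ell^{-3}$, and Markov's inequality.

For the first bound, set $\rho_0=\rho$, $(1-\rho_{k+1})^2=1-\rho_k$ and $q_k=2^{1-k}q_1$. Then $\rho_{k+1}\le\rho_k/(2-\rho_k)$. Let $\Delta_k,\Delta_k'$ be independent Bernoulli projectors of density $\rho_k$. For a random matrix, $\|\cdot\|_{L^q}$ denotes the $L^q$ norm of its spectral norm. Every fixed Hermitian $Z$ satisfies
$$\|\Delta'_{k+1}Z\Delta_{k+1}\|_{L^q}\le\|\Delta_kZ\Delta_k\|_{L^q}\le2\|\Delta'_{k+1}Z\Delta_{k+1}\|_{L^q}+|Z|_\infty.\tag{10}$$
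To see this, realize the set of density $\rho_k$ as the union of the two smaller sets, which gives the first inequality. Assign each selected index to a set containing it, breaking ties with fair coins. Given the union, this is a uniform bipartition. The off-diagonal part of $\Delta_kZ\Delta_k$ is twice the conditional mean of the part joining the two sides. Jensen's inequality gives the second inequality.

By (10) and Markov's inequality, it suffices to show that $z=\|\Delta_1'H\Delta_1\|_{L^{q_1}}\le1/100$. Suppose otherwise, and define
$$Y_1=H/(2z),\qquad Y_{k+1}=Y_k(\Delta'_k-\rho_kI)Y_k,\qquad z_k=\|\Delta'_kY_k\Delta_k\|_{L^{q_k}}.$$
Let $\mu_k,s_k,t_k,\gamma_k$ be the quantities of Lemma 5 for $(Y_k,\rho_k,q_k)$, and put $r_k=\gamma_k/z_k$. Since $Y_k\Delta_k'Y_k=Y_{k+1}+\rho_kY_k^2$, (10) gives
$$z_k^2\le\gamma_k^2+2z_{k+1}+\mu_{k+1},\qquad z_{k+1}\le z_k^2+\gamma_k^2.\tag{11}$$
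Moreover,
$$\|Y_{k+1}\Delta_k\|\le\|Y_k\Delta'_k\|\,\|\Delta'_kY_k\Delta_k\|+\rho_k\|Y_k\|\,\|Y_k\Delta_k\|,$$
and $\rho_k\|Y_k\|_{L^{q_k}}\le\gamma_k$ by Jensen's inequality. Cauchy–Schwarz and $\rho_{k+1}\le\rho_k$ yield
$$\gamma_{k+1}\le\sqrt{\rho_{k+1}/\rho_k}\;\gamma_k(z_k+\gamma_k).\tag{12}$$

Initially $z_1=1/2$, $\mu_1\le C\ell^{-6}$, $t_1\le C\ell^{-3}$ and $s_1\le C/\sqrt{\log\ell}$. By (10), $\|B\Delta_1\|_{L^{q_1}}^2\le2+2z$. As $\|H\Delta_1\|\le1+\sqrt\Gamma\|B\Delta_1\|$, we get $r_1\le C\sqrt{\rho\Gamma}$.

Choose $n$ with $\frac14\log\ell<2^n\le\frac12\log\ell$. Then $2^{n/2}r_1\le C\sqrt c$, which is small. We claim that, for an absolute constant $C_2$ and all $k\le n$,
$$\mu_k\le\ell^{-5},\quad t_k\le C_2^k\ell^{-3},\quad s_k\le1,\quad r_k\le2^{(k+1)/2}r_1,\quad3\cdot6^{-2^{k-1}}\le z_k\le\tfrac12.$$
Note that $C_2^n=\ell^{o(1)}$, and that the last bound implies $z_k\ge\ell^{-1/2}$.

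Assume the claim up to $k$. Lemma 5 gives
$$\mu_{k+1}\le\ell^{-5},\qquad t_{k+1}\le Ct_k+\ell^{-4},\qquad s_{k+1}\le Cs_k^2+\ell^{-4}.$$
As $s_1$ is small, the first three bounds persist. By (11), $z_{k+1}\le1/2$ and $2z_{k+1}\ge z_k^2(1-r_k^2-\ell^{-4})\ge2z_k^2/3$. Combining this with (12),
$$r_{k+1}\le\sqrt2\,r_k\exp\big(C(r_k+\rho_k+\ell^{-4})\big).$$
For small $c$, the product of the exponential factors up to step $k$ is at most 2. This proves the claim.

The recursion for $s_k$ also gives $s_n\le(Cs_1)^{2^{n-1}}+2\ell^{-4}\le\ell^{-2}$. By Lemma 4(a),
$$z_n\le\gamma_n+9\sqrt{q_n}\,s_n\le z_n/2+\ell^{-1}.$$
This contradicts $z_n\ge\ell^{-1/2}$. ∎

The empty cells selected by the LASSO are not independent. To control them, we define for Hermitian $Y$ and $\chi\in[0,\infty)^G$
$$\mathcal N_Y(\chi)=\max_{J\ne\emptyset}\ \sup_{a\in\mathcal K_{|J|}}\sum_{j\in J}\chi_j|(Ya)_j|,\qquad\mathcal K_k=\{a\in\mathbb C^G:\|a\|_1\le1,\ \|a\|^2\le1/k\}.$$
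This functional is monotone, homogeneous and subadditive in $\chi$. Products of vectors below are entrywise, and $D_\chi=\operatorname{diag}(\chi)$. The Gaussian comparison in part (b) is modeled on the $\ell_1$ sampling argument of Cohen and Peng [14]; see also [7].

**Lemma 3.** *(a) For every set $F$ and every index $j$,*
$$\|Y_{FF}\|\le C\ell\,\mathcal N_Y(1_F),\qquad\|Y_{jF}\|\le C\sqrt\ell\,\mathcal N_Y(1_F).$$

*(b) Let $\chi\in[0,1]^G$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector $g$, with $\Lambda\ge1$. Suppose that $\mathbb E\chi_j^2\le\delta^2$ for all $j$ and $\|Y\|\le Q$. Then, for $q\ge\ell$,*
$$\|\mathcal N_Y(\chi^2)\|_{L^q}\le C\Lambda\sqrt q\,\big(\delta Q+\Lambda\sqrt q\,|Y|_\infty\big).$$

*Proof.* (a) Call a vector flat on $J$ if it is supported on $J$ with entries of modulus at most $|J|^{-1/2}$. Let $b,b'$ be flat on $J,J'$, with $J\subset F$ and $|J'|\le|J|$. Then $b'/\sqrt{|J|}\in\mathcal K_{|J|}$, so $|b^*Yb'|\le\mathcal N_Y(1_F)$.

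Sort a unit vector on $F$ by modulus and cut it into blocks of sizes $1,2,4,\dots$. This writes it as a combination of flat vectors. Each coefficient after the first is at most $\sqrt2$ times the norm of the preceding block, so the coefficients sum to at most $C\sqrt\ell$. The first bound follows because $Y$ is Hermitian. For the second, take $b'$ to be the $j$th basis vector.

(b) Fix $k$ and set
$$f_j(a)=\big(|(Ya)_j|-\delta Q/k\big)_+,\qquad[\xi]_k=\sup_{a\in\mathcal K_k}\Big|\sum_j\xi_jf_j(a)\Big|.$$
On $\mathcal K_k$ we have $\sum_jf_j(a)\le k\|Ya\|^2/(\delta Q)\le Q/\delta$. Hence
$$\mathcal N_Y(\chi^2)\le2\delta Q+\max_k\,[\chi^2-\mathbb E\chi^2]_k.$$
Apply Lemma 4(c) to $\chi^2$. Given $g$, the vector $\nabla\chi(g)g'$ is Gaussian with covariance at most $\Lambda^2I$. Adding an independent Gaussian vector and using Jensen's inequality gives
$$\big\|[\chi^2-\mathbb E\chi^2]_k\big\|_{L^q}\le\pi\Lambda\big\|[\chi\gamma]_k\big\|_{L^q},$$
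where $\gamma\sim\mathcal N(0,I_G)$ is independent of $g$.

Condition on $g$. We have $f_j(0)=0$ and $|f_j(a)-f_j(a')|\le|(Y(a-a'))_j|$. With $\gamma'$ an independent copy of $\gamma$, the Sudakov–Fernique inequality yields
$$\mathbb E[\chi\gamma]_k\le2\,\mathbb E\|YD_\chi(\gamma+i\gamma')\|_\infty\le C\sqrt\ell\,|D_\chi Y|_2.$$
Also, $[\chi\gamma]_k$ is $|D_\chi Y|_2$-Lipschitz in $\gamma$. Its conditional $L^q$ norm is therefore at most $C\sqrt q\,|D_\chi Y|_2$.

Each column norm of $D_\chi Y$ has mean at most $\delta Q$ and is $\Lambda|Y|_\infty$-Lipschitz in $g$. Its $L^q$ norm is thus at most $\delta Q+C\Lambda\sqrt q\,|Y|_\infty$. The maxima over columns and over $k$ each cost a factor $G^{1/q}\le e$. ∎

*Proof of Theorem 3.* Fix the magnitudes, and fix $S$ and $\Delta$ as in Lemma 2. Put
$$Y=H(\Delta-\rho I)H,\qquad\mathcal N=\mathcal N_H+\mathcal N_Y,\qquad\eta=\ell^{-2}.$$
Generate $(w,\omega)$ from one real standard Gaussian vector $g$, so that $w$ is $(\sigma/\sqrt2)$-Lipschitz and $\omega$ is 3-Lipschitz.

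*Step 1: an auxiliary program.* Let $t\in[\lambda,G\lambda]$. Set $\lambda_j=\lambda$ on $S$ and $\lambda_j=t$ off $S$, and let $\tau_j=\max\{1,|x_j|/(4\lambda)\}$. Consider
$$\min_z\ \tfrac12\|Wy-Bz\|^2+\sum_j\max_{|v|\le\lambda_j}\Big\{\operatorname{Re}(\bar vz_j)-\tfrac12(\tau_j-1)|v|^2\Big\}.\tag{13}$$
The objective is convex and coercive, and all minimizers have the same residual $r=Wy-Bz$. By compactness, $r$ is continuous in $(g,t)$.

Put $\varphi=B^*r$, $h=z-x$ and $u=h+\varphi$. Let $\Pi_s$ be the projection onto the complex disc of radius $s$. The optimality conditions are
$$u=B^*Ww-Hh,\qquad\varphi_j=u_j-h_j=\Pi_{\lambda_j}\big((x_j+u_j)/\tau_j\big).\tag{14}$$
Since $\tau_j\ge1$, the second equation expresses $h_j$ as a 1-Lipschitz function of $u_j$. This function is also $4\lambda$-Lipschitz in $\omega_j$ and 1-Lipschitz in $t$.

Define $\chi_j=0$ on $S$ and
$$\chi_j=\exp\big(-32\beta(t-|\varphi_j|)/\lambda\big)\quad(j\notin S),\qquad\mathcal E_t=\{g:\mathcal N(\chi^2)\le\eta\}.$$
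Every minimizer is supported on $S\cup\{j:\chi_j=1\}$.

*Step 2: Lipschitz estimates.* Let $g\in\mathcal E_t$ and $g'\in\mathcal E_{t'}$, with primes marking the second solution. Put $F=\{\chi=1\}\cup\{\chi'=1\}$ and $T=S\cup F$.

Since $\mathcal N(1_F)\le2\eta$, Lemma 3(a) gives $\|H_{FF}\|+\|Y_{FF}\|\le C/\ell$. In particular, $\|H_{\cdot F}\|\le1+\sqrt\Gamma\|B_F\|\le3\sqrt\Gamma$. The identity $H\Delta H=\rho H^2+Y$ then gives
$$\|H_{SF}\|^2\le9\rho\Gamma+C/\ell,\qquad\|H_{jS}\|^2\le9\rho\Gamma+\ell^{-16/3}.$$
With (9) and Lemma 3(a), we conclude that
$$\|H_{TT}\|\le\tfrac12,\qquad\max_j\|H_{jT}\|\le3\sqrt{\rho\Gamma}+C\ell^{-3/2}.\tag{15}$$
The difference $d=h-h'$ is supported on $T$. By (14) and (15),
$$\|d\|\le2\|w-w'\|+\tfrac12\|d\|+4\lambda\|\omega-\omega'\|+\sqrt G\,|t-t'|.$$
Therefore
$$\|h-h'\|+\|r-r'\|\le C\big(\lambda\|g-g'\|+\sqrt G\,|t-t'|\big).\tag{16}$$
In particular, the minimizer is unique on $\mathcal E_t$.

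Now let $t=t'$. We have $\lambda\sqrt{\rho\Gamma}\le15\sqrt{2c}\,\varepsilon\sigma$ and $\lambda\le C\sigma\sqrt\ell$. For small $c$, (14)–(16) give
$$|u_j-u_j'|\le(1+\ell^{-6})\|w-w'\|+\|H_{jT}\|\,\|d\|\le(1+\varepsilon/8)\frac\sigma{\sqrt2}\|g-g'\|.\tag{17}$$

We also need a bound for $\chi$. The level set $F_s=\{\chi^2>s\}$ satisfies $\mathcal N(1_{F_s})\le\eta/s$. By Lemma 3(a),
$$\|BD_\chi\|^2\le\int_0^1\|B_{F_s}\|^2ds\le\int_0^1\min\{\Gamma,\,1+C/(\ell s)\}\,ds\le C.$$
Since $|\chi_j-\chi_j'|\le(32\beta/\lambda)(\chi_j+\chi_j')|\varphi_j-\varphi_j'|$, it follows from (16) that
$$\|\chi-\chi'\|\le C\ell\,\|g-g'\|.\tag{18}$$

*Step 3: the error in one cell.* The map $(w,\omega)\mapsto(-w,-\omega)$ preserves the distribution and the event $\mathcal E_t$, and it changes the sign of $u$. So for $|\theta|=1$ and $s>0$, the two sets $\mathcal E_t\cap\{\pm\operatorname{Re}(\bar\theta u_j)>s\}$ have equal probability. By (17), their distance is at least $2\sqrt2\,s/((1+\varepsilon/8)\sigma)$.

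By Lemma 4(b), each set has probability at most $\exp(-s^2/((1+\varepsilon/8)\sigma)^2)$. A union bound over $C_\varepsilon$ equally spaced directions $\theta$ gives
$$P(\mathcal E_t,\ |u_j|>s)\le C_\varepsilon\exp\Big(-\frac{s^2}{(1+\varepsilon/4)^2\sigma^2}\Big).\tag{19}$$

*Step 4: the event improves itself.* We show that
$$P(\mathcal E_t^c)\le G^{-10}\quad\Longrightarrow\quad P\big(\eta/2<\mathcal N(\chi^2)\le\eta\big)\le G^{-13}.\tag{20}$$
By (18), Kirszbraun's theorem and projection onto the cube, $\chi$ extends from $\mathcal E_t$ to a $C\ell$-Lipschitz map $\bar\chi$ with values in $[0,1]^G$. Extension from a good event is a known device; compare [11].

If $j\notin S$ and $|u_j|\le\lambda/2$, then $|\varphi_j|\le\lambda/2$ and $\chi_j\le e^{-16\beta}$. By (19),
$$\mathbb E\bar\chi_j^2\le(1+C_\varepsilon)e^{-16\beta}+G^{-10}\le\Gamma^{-4}\ell^{-8}\qquad\text{for all }j.$$
Apply Lemma 3(b) to $H$ and to $Y$, with $Q=\Gamma^2$ and $q=13\ell$. This gives
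$$\|\mathcal N(\bar\chi^2)\|_{L^q}\le C(\ell^{-5/2}+\ell^{-7/3})\le\eta/(2e).$$
Markov's inequality proves (20).

*Step 5: lowering the penalty.* Start at $t=G\lambda$. With high probability, $\|B^*Ww\|_\infty\le\sigma\ell$. On this event, minimize (13) over vectors supported on $S$. The solution satisfies $B_S^*B_Sh_S=B_S^*Ww-\varphi_S$, so $\|h\|\le2\sqrt G(\sigma\ell+\lambda)$. Off $S$ we get $|\varphi_j|\le\sigma\ell+\|h\|\le G\lambda/2$. This solution therefore minimizes (13), and $\chi_j\le e^{-G}$ for all $j$. Hence $P(\mathcal E_{G\lambda}^c)\le G^{-13}$.

Next suppose that $\mathcal N(\chi^2)\le\eta/2$ at some $t$. Let $|t'-t|\le\lambda/G$, with $g\in\mathcal E_{t'}$. By (16), each $\chi_j^2$ changes by a factor of at most $\exp(C\ell/\sqrt G)\le3/2$. So $\mathcal N(\chi^2)\le3\eta/4$ at $t'$. The continuous function $t'\mapsto\mathcal N(\chi^2)$ thus never takes the value $\eta$ on this interval, and $g\in\mathcal E_{t'}$ throughout it.

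Lower $t$ from $G\lambda$ to $\lambda$ in fewer than $G^2$ steps of length $\lambda/G$. By (20) and induction, each step adds at most $G^{-13}$ to the failure probability. Hence $P(\mathcal E_\lambda^c)\le G^{-10}$.

*Step 6: detection.* Take $t=\lambda$. By (19) and a union bound, the event $\mathcal E_\lambda$ and the inequalities
$$\max_{j\notin S}|u_j|\le(1+\varepsilon/2)\sigma\sqrt\ell,\qquad\max_{j\in S}|u_j|\le(1+\varepsilon)\sigma\sqrt{\log K}+\tfrac\varepsilon3\sigma\sqrt\ell\tag{21}$$
hold except with probability $G^{-10}+C_\varepsilon(G^{-\varepsilon/3}+G^{-\varepsilon^2/15})$. Together with the exception in Lemma 2, this is at most $G^{-\varepsilon^2/20}$.

By (5) and (21), $|x_j+u_j|\ge|x_j|/4$ on $S$. Hence $\Pi_\lambda((x_j+u_j)/\tau_j)=\Pi_\lambda(x_j+u_j)$ for every $j$, and (14) is the optimality condition of the LASSO in (2). All LASSO minimizers share the residual $r$. They are therefore supported on $S\cup\{\chi=1\}$, where $B$ is injective by (15). So $\hat x=z$ is the unique minimizer and $\tilde x=x+u$.

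By (21), no empty cell passes the test (3). Every target passes it, because $|\tilde x_j|\ge(1+2\varepsilon/3)\sigma\sqrt\ell$ on $S$. ∎

*Proof of Theorem 1.* Condition on the event of Lemma 1 and take $\Gamma=C(R+\log\ell)$. For large $G$ we have $\Gamma\le G$ and $\log(R\ell)\le\beta\le2\log(R\ell)$. Since $G=RN_RM$, condition (4) and the stated $\lambda$ satisfy the hypotheses of Theorem 3. ∎

*Proof of Theorem 2.* (a) Condition on the event of Lemma 1. Draw phase factors $\omega_j$ for all $G$ cells, independently of $S$, and reveal them to the detector. The optimal detector then minimizes $\|y-a\sum_{j\in S'}\omega_ja_j\|$ over sets $S'$ of size $K$, where $a_j$ are the columns of $A$.

Put $X_j=\operatorname{Re}(\bar\omega_ja_j^*w)$. For $i\ne j$, the quantity $\|\omega_ja_j-\omega_ia_i\|^2$ is within $4\ell^{-6}$ of 2. Exchanging $i\in S$ for $j\notin S$ therefore lowers the residual whenever $X_j-X_i>a(1+2\ell^{-6})$. Also, $\mathbb E(X_j-X_i)^2\ge\sigma^2(1-2\ell^{-6})$.

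The maximum of $n$ independent standard normal variables has mean at least $\sqrt{2\log n}-C$. The Sudakov–Fernique inequality thus gives
$$\mathbb E\Big(\max_{j\notin S}X_j-\min_{i\in S}X_i\Big)\ge\sigma\big(\sqrt\ell+\sqrt{\log K}\big)-C\sigma.$$
By Gaussian concentration, a better exchange exists except with probability $G^{-c\varepsilon^2}$.

(b) The random phases give $\mathbb E\|Ax\|^2=Ka^2$. By the capacity formula for the Gaussian channel, the mutual information between $S$ and $y$, given $A$, is at most $N_RM\log(1+16\ell)$. By Fano's inequality it is at least $\frac12\log\binom GK-\log2\ge\frac12K\log R-\log2$. ∎

## V. Conclusion

With polylogarithmically many tones, compressive illumination has the same leading-order detection threshold as an uncompressed orthogonal radar of equal energy. One convex program attains this threshold, for a number of targets within iterated logarithms of the limit in Theorem 2(b) or of the sample count. Removing those iterated logarithms, reducing the exponent 15, and treating targets off the grid remain open.

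## Appendix: Additional lemmas

**Lemma 4 (known inequalities).** *Let $g,g'$ be independent standard Gaussian vectors.*

*(a) [13, Propositions 7 and 8] For a $G\times G$ matrix $Z$, a Bernoulli projector $\Delta$ of density $\rho$, and $q\ge2\ell$,*
$$\|Z\Delta\|_{L^q}\le\sqrt\rho\,\|Z\|+3\sqrt q\,|Z|_2,\qquad\big\||\Delta Z|_2\big\|_{L^q}\le\sqrt\rho\,|Z|_2+3\sqrt q\,|Z|_\infty.$$

*(b) [15] Sets $U,V$ at distance $d$ satisfy $P(g\in U)P(g\in V)\le e^{-d^2/4}$.*

*(c) [16] For a vector-valued Lipschitz map $f$ and a convex function $\Psi\ge0$,*
$$\mathbb E\Psi(f(g)-\mathbb Ef(g))\le\mathbb E\Psi\big(\tfrac\pi2\nabla f(g)g'\big).$$

*(d) [17] For a vector $\alpha$ of independent uniform phase factors and $s>0$, with probability at least $1-4e^{-s}$,*
$$|\alpha^*Z\alpha-\operatorname{tr}Z|\le C\big(\sqrt s\,\|Z\|_F+s\|Z\|\big).$$

Part (d) follows from the real Hanson–Wright inequality after multiplying the phases by independent signs and conditioning on the phases.

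**Lemma 5.** *Let $Y$ be a random Hermitian $G\times G$ matrix, let $\Delta$ be an independent Bernoulli projector of density $\rho$, and let $q\ge4\ell$. Define*
$$\mu=\big\||Y|_\infty\big\|_{L^q},\qquad\gamma=\rho^{1/2}\|Y\Delta\|_{L^q},$$
$$s=\rho^{1/2}\big\||Y|_2\big\|_{L^q}+\sqrt q\,\mu,\qquad t=\rho^{1/4}\big\||Y|_4\big\|_{L^q}+\sqrt q\,\mu.$$
*For $Y'=Y(\Delta-\rho I)Y$, the $L^{q/2}$ norms of $|Y'|_\infty$, $\rho^{1/2}|Y'|_2$ and $\rho^{1/4}|Y'|_4$ are at most, respectively,*
$$C\sqrt q\,t^2,\qquad C(s^2+\sqrt q\,\mu\gamma),\qquad C(st+\sqrt q\,\mu\sqrt{s\gamma}).$$

*Proof.* Let $P=(|Y_{ij}|^2)$. Lemma 4(a), applied to $Y$ and to $P$, bounds the $L^q$ norms of $|\Delta Y|_2$ and $|\Delta Y|_4$ by $Cs$ and $Ct$. By symmetrization, we may replace $\Delta-\rho I$ by $\Delta D_g$, with $g$ standard Gaussian, at the cost of a constant factor. Condition on $Y$ and $\Delta$.

Each entry of $Y\Delta D_gY$ is Gaussian with standard deviation at most $|\Delta Y|_4^2$.

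The 2-norm of column $i$ has mean at most $|\Delta Y|_2|Y|_2$. Its Lipschitz constant in $g$ is at most $|Y|_\infty\|Y\Delta\|$.

The 4-norm of column $i$ has mean at most
$$C\|P\Delta P_{\cdot i}\|^{1/2}\le C\big(|\Delta Y|_2|Y|_2\big)^{1/2}|\Delta Y|_4,$$
since the Schur test gives $\|P\Delta\|\le|\Delta Y|_2|Y|_2$. By the inequality $\|v\|_4^2\le\|v\|_2\|v\|_\infty$, its Lipschitz constant is at most $|Y|_\infty(\|Y\Delta\|\,|\Delta Y|_2)^{1/2}$.

Each conditional $L^{q/2}$ norm is at most the mean plus $C\sqrt q$ times the Lipschitz constant. Taking maxima costs a factor $G^{4/q}\le e$. Hölder's inequality in $(Y,\Delta)$ completes the proof. ∎
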